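\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\osc}{osc}

\title{\bf The Worst-Case Critical Weight over Signed Random Dynamical Networks: State-Flipping Model with Independent Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-flipping model, $n$ nodes interact along randomly sampled arcs of a time-varying signed digraph, with weight $\alpha$ on positive arcs and weight $\beta$ on negative arcs. Shi, Proutiere, Johansson, Baras and Johansson proved that the states converge almost surely if $\alpha+\beta<1/(n-1)$, the graphs are strongly connected over bounded windows, and arcs are used with probabilities bounded below. Their bound makes every update non-expansive. Under the same connectivity and sampling assumptions, we replace it by a condition on expected weights that admits expansive updates. If in-degrees are at most $\Delta\ge2$ and arcs are sampled independently with probabilities at most $p<1$, the states converge almost surely whenever $\max\{\alpha,\beta\}\le 1/(1+(\Delta-1)p)$. No larger constant works for all network sizes: for every larger value of $\max\{\alpha,\beta\}$ other than $1,1/2,\dots,1/\Delta$, we construct a periodic network in this class whose states grow exponentially with probability one, from almost every initial state. The construction simulates a multiplicative cascade.
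\end{abstract}

\section{Introduction}

\subsection{Motivation}

Many models of opinion formation and distributed computation let each agent move toward the states of its neighbors by a fixed step. Altafini \cite{alt} added antagonism by letting an agent move toward the opposite of an enemy's state. Shi, Proutiere, Johansson, Baras and Johansson \cite{shi} studied this state-flipping rule when the arcs and their signs change over time and interactions occur at random. Their main theorem gives almost sure convergence under uniform strong connectivity, provided that the positive and negative weights satisfy $\alpha+\beta<1/(n-1)$.

Later research has clarified the role of the graphs. For deterministic switching networks, conditions for agreement in absolute value and for polarization appear in \cite{meng,xia,liu,pro}; see \cite{survey} for a survey that includes random gossiping. For unsigned networks, Touri and Nedi\'c \cite{tn} proved convergence for a wide class of independent random stochastic matrices. The convergence theorems in \cite{shi,meng,xia,liu,pro,tn} share one restriction: each new state is a convex combination of old states, up to signs. A node with $\Delta$ potential neighbors is then confined to weights of at most $1/\Delta$, even if it seldom hears from more than two of them.

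Larger weights have been treated under additional structure. Mean-square weight design for a time-invariant link distribution is studied in \cite{jak}. For a fixed unsigned digraph with random link failures, Wu, Meng, Yang, Shi and Johansson \cite{wu} characterize the mean-square threshold by a matrix inequality. They also give bounds for almost sure consensus and almost sure divergence, which in general do not meet. For continuous-time models with multiplicative noise, gain conditions are known on balanced switching graphs \cite{ni}, and almost sure consensus can hold where mean-square consensus fails \cite{lwz}.

How large can the weights be if convergence is to hold with probability one on arbitrary switching signed digraphs? A second-moment calculation alone cannot answer this question, since a diverging second moment is compatible with almost sure convergence.

\subsection{Contributions}

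We keep the model and the connectivity and sampling assumptions of \cite{shi}. We first show that the states converge almost surely if the expected total weight used by a node, given that it uses any particular arc, stays uniformly below one. This contains Theorem~1 of \cite{shi}. For independent arcs of probability at most $p<1$ and in-degrees at most $\Delta\ge2$, we obtain convergence for all weights up to and including
\begin{equation}\label{hc}
h_c:=\frac{1}{1+(\Delta-1)p}.
\end{equation}
In both cases we describe the limit without assuming that signs are constant in time.

Our principal result is that $h_c$ is the exact almost sure threshold for this class of networks, taken over all network sizes. Every weight above $h_c$, apart from the finitely many values at which a single node update can be singular, produces almost sure exponential divergence on some periodic network of the class. To our knowledge, an exact almost sure threshold of this kind was not known even for unsigned networks.

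Several tools are borrowed. The time-varying quadratic Lyapunov function is that of \cite{tn}, used here for matrices whose diagonal may be negative. The change of signs across a bipartition is the gauge transformation of \cite{alt}. Balancing a probable gain against a sure bound on the loss follows the proof of Proposition~1 in \cite{shi}. The gain itself comes from a multiplicative cascade \cite{kp}, which we analyze with Biggins' theorem \cite{big,lyons}.

\subsection{Organization}

Section 2 recalls the model. The theorems are stated in Section 3 and proved in Section 4. Section 5 closes with the questions that remain open.

\subsection*{Notation}

An arc $(j,i)$ goes from $j$ to $i$, and $e\to i$ means that the arc $e$ ends at $i$. The all-ones vector is $\mathbf 1$. For $s\in\mathbb R^n$ we put $\osc(s)=\max_is_i-\min_is_i$. This is a seminorm that vanishes exactly on the multiples of $\mathbf 1$. Empty sums and empty maxima are zero, and a.s.\ stands for almost surely.

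\section{Random Network Model and Node Updates}

The model in this section is that of \cite{shi}.

\subsection{Dynamic Signed Graphs}

Let $\mathcal V=\{1,\dots,n\}$ with $n\ge3$. For each slot $t=0,1,\dots$ there is a deterministic simple digraph $\mathcal G_t=(\mathcal V,\mathcal E_t)$, in which every arc $e$ carries a sign $\sigma_e(t)\in\{+1,-1\}$. An arc may have different signs in different slots.

\subsection{Random Interactions}

In slot $t$ a random set $E_t\subseteq\mathcal E_t$ is sampled. Two Bernoulli variables $B_t$ and $D_t$, with means $b_t$ and $d_t$, determine whether the nodes attend to positive and to negative arcs, respectively. The variables $E_t,B_t,D_t$, $t\ge0$, are mutually independent. Arcs within one slot may be dependent unless stated otherwise. We write $\mathcal F_t$ for the $\sigma$-algebra generated by the slots before $t$.

\subsection{Node Updates}

Fix $\alpha,\beta>0$ and a deterministic initial state $s(0)\in\mathbb R^n$. For $e=(j,i)\in\mathcal E_t$ define
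\[
w_e(t)=\begin{cases}\alpha B_t1_{\{e\in E_t\}},&\sigma_e(t)=+1,\\ \beta D_t1_{\{e\in E_t\}},&\sigma_e(t)=-1,\end{cases}
\qquad \delta_e(t)=\sigma_e(t)s_j(t)-s_i(t).
\]
The state-flipping model is
\begin{equation}\label{model}
s_i(t+1)=s_i(t)+\sum_{e\in\mathcal E_t,\ e\to i}w_e(t)\,\delta_e(t).
\end{equation}
Let $Y_i(t)=\sum_{e\to i}w_e(t)$. The coefficient of $s_i(t)$ in \eqref{model} is $1-Y_i(t)$. When $Y_i(t)>1$, the node overshoots and $\max_i|s_i|$ can increase.

\section{Main Results}

We work under three assumptions. The first two are those of \cite{shi}, and the third includes the constant attention probabilities used there.

\medskip
\noindent{\bf A1.} For some $p_*>0$, $\Prob(e\in E_t)\ge p_*$ for all $t$ and all $e\in\mathcal E_t$.

\noindent{\bf A2.} For some $K\ge1$, the union of any $K$ consecutive graphs $\mathcal G_t$ is strongly connected.

\noindent{\bf A3.} For some $a_*>0$, $b_t\ge a_*$ and $d_t\ge a_*$ for all $t$.
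\medskip

The exact threshold concerns the following class, defined by an integer $\Delta\ge2$ and a number $p\in(0,1)$.

\medskip
\noindent{\bf A4.} Every $\mathcal G_t$ has in-degrees at most $\Delta$. For each $t$, the events $\{e\in E_t\}$, $e\in\mathcal E_t$, are independent and have probabilities at most $p$.

\begin{defn}
The load of the network is
$\rho:=\sup_{t\ge0}\ \max_{e=(j,i)\in\mathcal E_t}\E\big[Y_i(t)\,\big|\,w_e(t)>0\big]$.
\end{defn}

We always have $\rho\le(n-1)\max\{\alpha,\beta\}$. Under A4, given that one arc into $i$ is used, the expected number of sampled arcs into $i$ is at most $1+(\Delta-1)p$. Hence A4 implies
\begin{equation}\label{load}
\rho\le\max\{\alpha,\beta\}/h_c .
\end{equation}

\begin{thm}\label{conv}
Let A1, A2 and A3 hold. Suppose that either
\begin{itemize}
\item[(a)] $\rho<1$, or
\item[(b)] A4 holds and $\max\{\alpha,\beta\}\le h_c$.
\end{itemize}
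Then, for every initial state, $s(t)$ converges a.s.\ to a finite vector $s^*$ with $|s^*_1|=\dots=|s^*_n|$. Moreover, $\E s_i(t)^2\le\max_js_j(0)^2$ for all $i$ and $t$.
\end{thm}

\begin{remark}
The condition $\alpha+\beta<1/(n-1)$ of \cite{shi} implies (a). The improvement can be a factor of order $n$. If arcs are independent with probabilities at most $1/n$, then (b) allows $\alpha=\beta=1/2$ for every $n$. In that case any node that uses three or more arcs overshoots.
\end{remark}

\begin{remark}
In terms of the update matrix $W$, the load bound reads $\E[W_{ii}|W_{ij}|]\ge(1-\rho)\E|W_{ij}|$ for $j\ne i$. For stochastic matrices and $\rho<1$, this is the strong aperiodicity of \cite{tn}. Condition (a) cannot be relaxed to $\rho\le1$. On a directed triangle of negative arcs with $\beta=1$ and $s(0)=\mathbf 1$, the states stay in $\{-1,1\}$ and some arc always has $|\delta_e|=2$. The state therefore changes infinitely often.
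\end{remark}

The limit is governed by the signed arcs that keep returning.

\begin{defn}
A triple $(j,i,\sigma)$ occurs at time $t$ if $(j,i)\in\mathcal E_t$ has sign $\sigma$. It is recurrent if it occurs at infinitely many times. A vector $g\in\{-1,1\}^n$ is compatible with it if $g_i=\sigma g_j$.
\end{defn}

\begin{thm}\label{limit}
Let the assumptions of Theorem \ref{conv} hold.
\begin{itemize}
\item[(i)] If some $g$ is compatible with all recurrent triples, then $s^*=z_*g$ a.s.\ for a scalar random variable $z_*$. If $g$ is compatible with every triple that ever occurs, then $\E z_*=\sum_i\pi_ig_is_i(0)$, where $\pi$ is a positive probability vector that does not depend on $s(0)$.
\item[(ii)] If no $g$ is compatible with all recurrent triples, then $s^*=0$ a.s.
\end{itemize}
\end{thm}

This carries the balance dichotomy of \cite{alt} and \cite[Theorem 2]{shi} over to the larger range of weights. Deterministic non-expansive versions with switching signs are given in \cite{xia,liu}. We now turn to weights above $h_c$.

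\begin{thm}\label{div}
Fix $\Delta\ge2$, $p\in(0,1)$ and $b,d\in(0,1]$. Suppose that $h:=\max\{\alpha,\beta\}$ satisfies $h>h_c$ and $h\notin\{1,1/2,\dots,1/\Delta\}$. Then there are an integer $n$ and a periodic sequence of signed digraphs on $n$ nodes, satisfying A2 and with in-degrees at most $\Delta$, that have the following property. If arcs are sampled independently with probability $p$, and $b_t\equiv b$, $d_t\equiv d$, then for Lebesgue almost every initial state
\[
\Prob\Big(\liminf_{t\to\infty}\frac1t\log\max_i|s_i(t)|>0\Big)=1 .
\]
\end{thm}

For fixed $\Delta,p,b,d$, call $(\alpha,\beta)$ \emph{universally convergent} if $s(t)$ converges a.s.\ for every $n$, every initial state, and every network satisfying A1, A2 and A4 with $b_t\equiv b$ and $d_t\equiv d$. The constants $p_*$ and $K$ may depend on the network. Theorems \ref{conv} and \ref{div} immediately give the threshold.

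\begin{thm}\label{sharp}
Fix $\Delta\ge2$, $p\in(0,1)$ and $b,d\in(0,1]$. The largest $h$ for which all pairs in $(0,h]^2$ are universally convergent is $h_c=1/(1+(\Delta-1)p)$. A pair with $\max\{\alpha,\beta\}\notin\{1,1/2,\dots,1/\Delta\}$ is universally convergent if and only if $\max\{\alpha,\beta\}\le h_c$.
\end{thm}

\begin{remark}
The threshold does not depend on $b$ or $d$. When $h=\alpha$, the network built for Theorem \ref{div} has only positive arcs. Thus $h_c$ is also the threshold for ordinary consensus with independent link failures on switching digraphs.
\end{remark}

\begin{remark}
Singular updates can change the behavior. Suppose that A1--A4 hold, all arcs are positive and $\alpha=1$. A node that uses exactly one arc then copies its neighbor. In each block of $(n-1)K$ slots, one state is copied to all nodes with probability bounded below, so consensus is reached in finite time a.s. We do not decide universal convergence at the excluded values above $h_c$.
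\end{remark}

\section{Proofs}

We begin with six lemmas. The first three serve Theorems \ref{conv} and \ref{limit}, and the others serve Theorem \ref{div}.

\subsection{Supporting Lemmas}

In Lemmas \ref{Lpi}--\ref{Ldelta} the assumptions of Theorem \ref{conv} are in force. By \eqref{load}, $\rho\le1$ in both cases. Put $h_*=\min\{\alpha,\beta\}$. Let $P_t$ be the matrix with $(P_t)_{ii}=1-\E Y_i(t)$, with $(P_t)_{ij}=\E w_{(j,i)}(t)$ for $(j,i)\in\mathcal E_t$, and with all other entries zero.

\begin{lem}\label{Lpi}
Each $P_t$ is stochastic. There are $\pi_*>0$ and deterministic probability vectors $\pi(t)$ such that $\pi(t)^\top=\pi(t+1)^\top P_t$ and $\pi_i(t)\ge\pi_*$ for all $i,t$.
\end{lem}

\begin{proof}
In case (a), $(\E Y_i)^2\le\E Y_i^2=\sum_{e\to i}\E[w_eY_i]\le\rho\,\E Y_i$, so $\E Y_i\le\rho<1$. In case (b), $\E Y_i\le h_c\Delta p<1$. Also $\E w_e\ge h_*a_*p_*$. Hence $P_t$ is stochastic, and its diagonal entries and its entries on arcs are at least some $\gamma>0$ that does not depend on $t$.

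Consider one column of $P_{\tau-1}\cdots P_t$ as $\tau$ increases. Its support never shrinks. By A2, it grows at least once every $K$ slots until it equals $\mathcal V$. Every product of $(n-1)K$ consecutive matrices thus has all entries at least $\pi_*:=\gamma^{(n-1)K}$.

By a diagonal argument, there is a sequence $\tau\to\infty$ along which $n^{-1}\mathbf 1^\top P_{\tau-1}\cdots P_t$ converges for every $t$. The limits $\pi(t)^\top$ satisfy the recursion. Iterating it $(n-1)K$ times gives the lower bound.
\end{proof}

Define $V(t)=\sum_i\pi_i(t)s_i(t)^2$ and, omitting $t$ on the right,
\[
q_i(t)=\sum_{e\to i}\E[w_e(1-Y_i)]\,\delta_e^2+\sum_{\{e,f\}}\E[w_ew_f]\,(\delta_e-\delta_f)^2 .
\]
The second sum runs over unordered pairs of distinct arcs of $\mathcal E_t$ into $i$. All terms are nonnegative, because $\E[w_e(1-Y_i)]\ge(1-\rho)\E w_e$.

\begin{lem}\label{LV}
Almost surely, $V(t)$ has a finite limit and $q_i(t)\to0$ for all $i$. Moreover, $\max_i\E s_i(t)^2$ is nonincreasing.
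\end{lem}

\begin{proof}
For $e=(j,i)$ we have $(s_i+\delta_e)^2=s_j^2$, whatever the sign of $e$. Hence $2s_i\delta_e=s_j^2-s_i^2-\delta_e^2$. Lagrange's identity gives
\[
\Big(\sum_{e\to i}w_e\delta_e\Big)^2=Y_i\sum_{e\to i}w_e\delta_e^2-\sum_{\{e,f\}}w_ew_f(\delta_e-\delta_f)^2 .
\]
The weights of slot $t$ are independent of $\mathcal F_t$. Squaring \eqref{model} therefore yields
\[
\E[s_i(t+1)^2\mid\mathcal F_t]=\sum_j(P_t)_{ij}s_j(t)^2-q_i(t).
\]
This proves the last assertion. By Lemma \ref{Lpi}, it also gives
\[
\E[V(t+1)\mid\mathcal F_t]\le V(t)-\pi_*\sum_iq_i(t).
\]
So $V$ is a nonnegative supermartingale and $\sum_{t,i}\E q_i(t)\le V(0)/\pi_*$. The other assertions follow.
\end{proof}

\begin{lem}\label{Ldelta}
Almost surely, $\max_{e\in\mathcal E_t}|\delta_e(t)|\to0$.
\end{lem}

\begin{proof}
In case (a), $q_i\ge(1-\rho)h_*a_*p_*\delta_e^2$ for every $e\to i$, and Lemma \ref{LV} applies.

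Consider case (b), where $h_c<1$. If $e$ is the only arc of $\mathcal E_t$ into $i$, then $q_i\ge(1-h_c)h_*a_*p_*\delta_e^2$. If $e\ne f$ both enter $i$, then $q_i\ge(h_*a_*p_*)^2(\delta_e-\delta_f)^2$. Since $\delta_e^2+\delta_f^2=(\delta_e-\delta_f)^2+2\delta_e\delta_f$, it remains to prove that $Z_t\to0$ a.s., where $Z_t$ is the maximum of $|\delta_e(t)\delta_f(t)|$ over all such pairs.

Fix $\epsilon>0$. On $\{Z_t>\epsilon\}$ choose, $\mathcal F_t$-measurably, a maximizing pair $e,f\to i$. For each of the four sets $I\subseteq\{e,f\}$, the event $\{B_t=D_t=1,\ E_t=I\}$ has conditional probability at least $a_*^2p_*^2(1-p)^{n^2}$. Let $V^I$ be the value of $V(t+1)$ on that event. Only node $i$ can move, so
\[
\big|V^{\{e,f\}}-V^{\{e\}}-V^{\{f\}}+V^{\emptyset}\big|\ge2\pi_*h_*^2|\delta_e\delta_f| .
\]
At least one $V^I$ thus differs from $V(t)$ by $\pi_*h_*^2\epsilon/2$ or more. By L\'evy's conditional Borel--Cantelli lemma \cite{durr}, $V$ a.s.\ makes infinitely many such jumps on the event that $Z_t>\epsilon$ infinitely often. Since $V$ converges, this event has probability zero.
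\end{proof}

The remaining lemmas concern the unsigned system
\begin{equation}\label{uns}
s_i(t+1)=s_i(t)+hA_t\sum_{(j,i)\in E_t}\big(s_j(t)-s_i(t)\big),
\end{equation}
where arcs are sampled independently with probability $p$, and the $A_t$ are independent Bernoulli variables of mean $a\in(0,1]$, independent of the arcs. Until the end of this subsection we assume $h_c<h<2$ and $h\ne1$. Put
\[
\lambda=1-h,\qquad H=\frac{h}{1-|\lambda|}\ge1,\qquad \nu=ap\in(0,1).
\]

We say that node $i$ \emph{listens to the sources $j_1,\dots,j_q$ for $r$ rounds} if the following block of $q$ slots, called a round, is repeated $r$ times. In the $l$th slot of the block, the graph consists of the single arc $(j_l,i)$. Each slot \emph{fires} independently with probability $\nu$, and then replaces $s_i$ by $\lambda s_i+hs_{j_l}$.

Let $N\le qr$ be the number of firings. Number them backward in time from $0$, and let $j(k)$ be the source of firing $k$. The new state of $i$ is
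\begin{equation}\label{listen}
s_i'=\lambda^Ns_i+h\sum_{k<N}\lambda^ks_{j(k)} .
\end{equation}
We couple this with an \emph{ideal} operation. Add infinitely many independent fictitious rounds before the real ones, continue the numbering, and set $\hat s_i=h\sum_{k\ge0}\lambda^ks_{j(k)}$. The law of $\hat s_i$ does not depend on $r$. Since $h\sum_{k\ge N}\lambda^k=\lambda^N$,
\begin{equation}\label{err}
|s_i'-s_i|\le H\osc(s),\quad|\hat s_i-s_i|\le H\osc(s),\quad|s_i'-\hat s_i|\le H|\lambda|^N\osc(s).
\end{equation}
With one source, the ideal operation copies that source exactly. With two sources, it returns $s_{j_2}+\xi\,(s_{j_1}-s_{j_2})$, where $\xi=h\sum_k\lambda^k1_{\{j(k)=j_1\}}$ satisfies $|\xi|\le H$.

\begin{lem}\label{Lball}
(i) There are $c,C>0$ such that $\sup_z\Prob(|\xi-z|\le u)\le Cu^c$ for all $u>0$.

(ii) For every $q\ge2$ there is $c>0$ with the following property. For every state $s$ and every $r\ge1$, with probability at least $1-\ee^{-cr}$,
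\[
|s_i'-s_{j_1}|\ge\frac{1-|\lambda|}{16}\,|\lambda|^{2qr}M,\qquad\text{where } M=\max_{j\in\{i,j_1,\dots,j_q\}}|s_j-s_{j_1}| .
\]
The same holds with any other source in place of $j_1$.
\end{lem}

\begin{proof}
Let $S=|s_j-s_{j'}|$ be the largest difference between two sources. We first show that if $S>0$, then
\begin{equation}\label{ball}
\sup_z\Prob\big(|s_i'-z|\le\tfrac h8|\lambda|^{qr}S\big)\le\ee^{-cr},
\end{equation}
and that the same bound holds for $\hat s_i$.

Call a real round \emph{free} if it contains exactly one firing and the source of that firing is $j$ or $j'$. The number $Z$ of free rounds is binomial with parameters $r$ and $2\nu(1-\nu)^{q-1}$. Condition on the set of free rounds and on the outcomes of all other rounds, real or fictitious. Both $s_i'$ and $\hat s_i$ then have the form
\[
\text{constant}+h(s_j-s_{j'})\sum_{l=1}^Z\chi_l\lambda^{k_l},
\]
where $0\le k_1<\dots<k_Z<qr$ are fixed and the $\chi_l$ are independent fair bits.

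Choose an integer $m$ with $|\lambda|^m\le1/3$, and condition also on all bits except $\chi_1,\chi_{1+m},\chi_{1+2m},\dots$. If two assignments of these bits first differ at the exponent $k$, the resulting values differ by at least
\[
hS|\lambda|^k\Big(1-\sum_{l\ge1}3^{-l}\Big)\ge\tfrac h2|\lambda|^{qr}S .
\]
At most one assignment therefore gives a value in the interval in \eqref{ball}. The probability of that interval is at most $\E2^{-Z/m}=\ee^{-cr}$, with $c>0$. This proves \eqref{ball}.

For (i), apply \eqref{ball} to $\hat s_i$ with source states $1$ and $0$, and take the largest $r$ with $\frac h8|\lambda|^{2r}\ge u$. If there is no such $r\ge1$, the bound holds after enlarging $C$.

For (ii), we may assume $M>0$. If $S\ge|\lambda|^{qr}M/(2H)$, use \eqref{ball} with $z=s_{j_1}$. Otherwise $S<M$, so $M=|s_i-s_{j_1}|$. Then \eqref{listen} gives, surely,
\[
|s_i'-s_{j_1}|\ge|\lambda|^{qr}M-HS\ge|\lambda|^{qr}M/2 .
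\]
The position of $j_1$ among the sources played no role.
\end{proof}

The next lemma is where the value $h_c$ enters. Let $Y=hAX$, where $A$ is Bernoulli with mean $a$ and $X$ is an independent binomial variable with parameters $\Delta$ and $p$. Suppose that a node has $\Delta$ in-neighbors that all hold the same state. One slot of \eqref{uns} then multiplies its difference from that state by a copy of $1-Y$.

\begin{lem}\label{Lgate}
There is $\ell\ge1$ such that the product $Q$ of $\ell$ independent copies of $1-Y$ satisfies
\[
\psi(\theta):=\E|Q|^\theta+\E|1-Q|^\theta>1\qquad\text{for all }\theta\in(0,2].
\]
\end{lem}

\begin{proof}
Define $F(\theta,u)=\E|1-uAX|^\theta-\E(1-uAX)$. We first take $u=h_c$. Put $Y_c=h_cAX$. Let $X'$ be binomial with parameters $\Delta-1$ and $p$, and put $U=h_c(1+X')-1$. By \eqref{hc}, $U=h_c(X'-\E X')$, so
\[
\E U=0,\qquad \E U^3=h_c(1-2p)\,\E U^2\le\E U^2 .
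\]
The identity $k\Prob(X=k)=\Delta p\,\Prob(X'=k-1)$ shows that $\E[Y_c\phi(Y_c)]=\E Y_c\cdot\E\phi(1+U)$ for every function $\phi$. Hence
\begin{align*}
F(2,h_c)&=\E[Y_c(Y_c-1)]=\E Y_c\cdot\E U=0,\\
F(4,h_c)-F(2,h_c)&=\E[Y_c(Y_c-1)^2(Y_c-2)]=\E Y_c\cdot\E[U^3-U^2]\le0 .
\end{align*}
Since $F$ is convex in $\theta>0$, it follows that $F(\theta,h_c)\ge0$ for $1\le\theta\le2$.

For $\theta>1$, the function $F(\theta,\cdot)$ is strictly convex and vanishes at $0$. As $h>h_c$, we get $F(\theta,h)>0$ for $1<\theta\le2$. Also $F(1,h)=2\E\max\{Y-1,0\}>0$, because $h\Delta>1$. Put $\mu=\E(1-Y)$. By continuity, and since $\Prob(Y=0)>0$,
\[
\mu_1:=\min_{1\le\theta\le2}\E|1-Y|^\theta>\max\{\mu,0\}.
\]
If $\mu\le0$, take $\ell=1$. Otherwise take $\ell$ with $\mu_1^\ell>2\mu^\ell$. For $1\le\theta\le2$, the tangent inequality $|1-z|^\theta\ge1-\theta z$ gives
\[
\psi(\theta)\ge\mu_1^\ell+1-\theta\mu^\ell>1 .
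\]
In particular $\psi(1)>1$, so $\Prob(Q\notin[0,1])>0$. For $0<\theta<1$ we have $|Q|^\theta+|1-Q|^\theta\ge(|Q|+|1-Q|)^\theta\ge1$, and the last inequality is strict when $Q\notin[0,1]$.
\end{proof}

Take a complete binary tree of depth $L$. Give each internal vertex an independent copy of $Q$, and give its left and right edges the weights $Q$ and $1-Q$. Let $T_k$ be the product of the weights from the root to leaf $k$, so that $\sum_kT_k=1$. With copies $\xi_k$ of $\xi$ that are independent of each other and of the tree, set
\begin{equation}\label{R}
R=\sum_{k=1}^{2^L}T_k\xi_k .
\end{equation}

We use the following case of Biggins' theorem \cite{big}, in the formulation of \cite{lyons}. Consider an infinite binary tree whose vertices carry i.i.d.\ pairs of edge weights taking finitely many values. Suppose that at least one weight of a pair is always nonzero, and that both are nonzero with positive probability. For $\theta>0$, let $Z_L(\theta)=\sum_k|T_k|^\theta$ be the sum over level $L$, and let $\psi(\theta)=\E Z_1(\theta)$. \emph{If $\theta\psi'(\theta)/\psi(\theta)<\log\psi(\theta)$, then $Z_L(\theta)/\psi(\theta)^L$ converges a.s.\ to a finite, strictly positive limit.} The pair $(Q,1-Q)$ meets the conditions on the weights, since $\Prob(Q\notin[0,1])>0$.

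\begin{lem}\label{Ltree}
There are $L\ge1$ and $\epsilon>0$ such that $\E|R|^{-\epsilon}<1$.
\end{lem}

\begin{proof}
Constants in this proof do not depend on $L$. Write $\|T\|=(\sum_kT_k^2)^{1/2}$.

\emph{Step 1: for some $\eta>0$, $\Prob(\|T\|\ge\ee^{3\eta L})\to1$ as $L\to\infty$.}
Put $\Lambda=\log\psi$ and $G(\theta)=\Lambda(\theta)-\theta\Lambda'(\theta)$. The function $G$ is continuous. Its limit at $0$ is the logarithm of the mean number of nonzero weights in a pair, which is positive.

If $G(2)>0$, Biggins' theorem and $\psi(2)>1$ show that $\|T\|^2=Z_L(2)$ grows a.s.\ at the exponential rate $\Lambda(2)>0$. Otherwise let $\theta_*\in(0,2]$ be the first zero of $G$. Lemma \ref{Lgate} gives $\Lambda'(\theta_*)=\Lambda(\theta_*)/\theta_*>0$. We can therefore choose $0<\theta_1<\theta_2<\theta_*$ with $\psi(\theta_1)<\psi(\theta_2)$. Biggins' theorem applies at both points, and
\[
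\|T\|^{\theta_2-\theta_1}\ge\max_k|T_k|^{\theta_2-\theta_1}\ge Z_L(\theta_2)/Z_L(\theta_1).
\]
The right side grows a.s.\ at the exponential rate $\Lambda(\theta_2)-\Lambda(\theta_1)>0$.

\emph{Step 2: $\Prob(|R|\le\ee^{\eta L})\to0$.}
Condition on the tree, and suppose that $\|T\|\ge\ee^{3\eta L}$. If some $|T_k|\ge\ee^{2\eta L}$, condition also on all $\xi_l$ with $l\ne k$. Lemma \ref{Lball}(i) bounds the probability by $C\ee^{-c\eta L}$. If there is no such $k$, apply the Berry--Esseen theorem for independent summands \cite[XVI.5]{feller}. The variable $\xi$ is bounded, and it has positive variance by Lemma \ref{Lball}(i). The probability is thus at most
\[
C\big(\ee^{\eta L}+\max_k|T_k|\big)/\|T\|\le2C\ee^{-\eta L}.
\]

\emph{Step 3: conclusion.}
Since $\sum_kT_k=1$, some $|T_k|$ is at least $2^{-L}$. Conditioning as in Step 2 gives
\begin{equation}\label{tail}
\Prob(2^L|R|\le u)\le Cu^c\qquad(u>0).
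\end{equation}
So the negative part of $\log(2^L|R|)$ has expectation at most a constant $C'$. Step 2 bounds its positive part from below, and we obtain
\[
\E\log|R|\ge(1-o(1))(\eta+\log2)L-C'-L\log2 .
\]
Fix $L$ so large that this is positive. By \eqref{tail} and the boundedness of $R$, the function $\epsilon\mapsto\E|R|^{-\epsilon}$ is finite in a neighborhood of $0$. Its value at $0$ is $1$, and its derivative there is $-\E\log|R|<0$.
\end{proof}

\subsection{Proof of Theorem \ref{conv}}

The moment bound is in Lemma \ref{LV}. Fix a sample path on which the conclusions of Lemmas \ref{LV} and \ref{Ldelta} hold. The weights are bounded, so $s(t+1)-s(t)\to0$.

For $e=(j,i)\in\mathcal E_\tau$ we have $\big||s_i(\tau)|-|s_j(\tau)|\big|\le|\delta_e(\tau)|$. The state changes by $o(1)$ during the slots $t,\dots,t+K-1$. Hence $|s_i(t)|-|s_j(t)|=o(1)$, uniformly over the arcs $(j,i)$ of these slots. These arcs form a strongly connected graph by A2, so
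\[
\max_i|s_i(t)|-\min_i|s_i(t)|\to0 .
\]
The number $\sqrt{V(t)}$ lies between this minimum and this maximum. Thus every $|s_i(t)|$ tends to $M_*:=\lim_t\sqrt{V(t)}$. If $M_*=0$, the proof is complete. If $M_*>0$, the sign of $s_i(t)$ is eventually constant, because its increments tend to zero. \hfill$\square$

\subsection{Proof of Theorem \ref{limit}}

By Theorem \ref{conv} and Lemma \ref{Ldelta}, a.s.\ $s_i^*=\sigma s_j^*$ for every recurrent triple $(j,i,\sigma)$. On the event $\{M_*>0\}$, the vector $s^*/M_*$ is therefore compatible with all recurrent triples. This proves (ii).

After some finite time only recurrent triples occur. By A2, their arcs form a strongly connected graph. In case (i) we have $g_is_i^*=g_js_j^*$ along each of these arcs, so $s^*=z_*g$.

Suppose that $g$ is compatible with every triple that occurs, and put $z_i(t)=g_is_i(t)$. Then \eqref{model} gives $\E z(t+1)=P_t\,\E z(t)$, so $\pi(t)^\top\E z(t)$ is constant. The states are bounded in $L^2$, hence $\E z(t)\to(\E z_*)\mathbf 1$. The formula follows with $\pi=\pi(0)$. \hfill$\square$

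\subsection{Proof of Theorem \ref{div}}

\noindent{\it Reduction.} Put $a=b$ if $h=\alpha$, and $a=d$ otherwise. It suffices to make \eqref{uns} diverge on a periodic sequence of digraphs that satisfies A2, has in-degrees at most $\Delta$, and has all its arcs between the two sides of a fixed partition $\mathcal V=\mathcal V_1\cup\mathcal V_2$. Indeed, if $h=\alpha$, we declare all arcs positive. Otherwise we declare all arcs negative, and changing the signs of the states in $\mathcal V_2$ turns \eqref{model} into \eqref{uns}.

\medskip
\noindent{\it The case $h\ge2$.} Take three nodes and repeat the arc sets $\{(2,1),(3,1)\}$, $\{(1,2)\}$, $\{(1,3)\}$. Each update matrix has determinant $1-hk$ with $k\in\{0,1,2\}$. Its modulus is always at least $1$. In the first slot of each period, it is at least $3$ with probability at least $ap^2$.

Let $\Phi_t$ be the product of the first $t$ matrices. By the strong law, its spectral norm satisfies $\|\Phi_t\|\ge|\det\Phi_t|^{1/3}\ge\ee^{ct}$ for some $c>0$ and all large $t$, a.s. Let $\omega_t$ be a unit right singular vector for the largest singular value. Then $\|\Phi_ts\|\ge\|\Phi_t\|\,|\omega_t^\top s|$. In any fixed ball, the set $\{s:|\omega_t^\top s|<t^{-2}\}$ has volume $O(t^{-2})$. The Borel--Cantelli lemma and Fubini's theorem give exponential growth a.s.\ for almost every initial state.

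\medskip
\noindent{\it The network for $h_c<h<2$.} Fix $\ell$, $L$ and $\epsilon$ from Lemmas \ref{Lgate} and \ref{Ltree}, and let
\[
\mathcal V_1=\{y,v_1,\dots,v_{2^L}\},\qquad\mathcal V_2=\{x,u_1,\dots,u_\Delta\}.
\]
Number the leaves of the tree from left to right. A vertex of the tree is represented by the node $v_k$, where $k$ is its leftmost leaf. Let $r$ be a large integer. From now on, $c$ and $C$ denote positive constants that depend neither on $r$ nor on the state.

A \emph{stage} consists of the following steps. Every listening operation in it lasts $r^3$ rounds.
\begin{itemize}
\item[S1)] Node $u_1$ listens to $y$.
\item[S2)] Each $v_k$ in turn listens to the two sources $x,u_1$.
\item[S3)] The internal vertices of the tree are processed one at a time, children before parents. Let $v$ and $v'$ represent the left and right children of the current vertex. Each of $u_1,\dots,u_\Delta$ in turn listens to $v'$. Then the arc set is $\{(u_1,v),\dots,(u_\Delta,v)\}$ for $\ell$ slots.
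\item[S4)] Node $x$ listens to $v_1$.
\end{itemize}
One \emph{period} has three parts. First, $y$ listens to all nodes of $\mathcal V_2$ for $r$ rounds. Second, $x$ listens to all nodes of $\mathcal V_1$ for $r$ rounds. Third, $r^2$ stages are run. The length $K$ of a period is at most $Cr^5$.

Every arc joins the two sides, and all in-degrees are at most $\Delta$. In the union graph of a period, every node reaches $x$, either directly or through $y$. The node $x$ has arcs to $y$ and to every $v_k$, and it reaches every $u_l$ through the arcs of S3. So A2 holds.

Suppose that all listening operations of a stage are replaced by their ideal versions. After S2 we have $s_{v_k}=s_y+\xi_k(s_x-s_y)$. Processing a vertex in S3 replaces $s_v$ by $Qs_v+(1-Q)s_{v'}$, with a fresh copy of $Q$. Step S4 copies the value at the root to $x$. The node $y$ does not move. Hence \emph{an ideal stage multiplies $s_x-s_y$ by an independent copy of the variable $R$ in \eqref{R}}.

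\medskip
\noindent{\it Claim.} There is $\eta_0>0$ such that, for all large $r$ and every initial state with $\osc(s(0))=1$,
\begin{equation}\label{gain}
\Prob\big(\osc(s(K))\ge\ee^{\eta_0r^2}\big)\ge1-C\ee^{-cr}.
\end{equation}

We prove the claim in three steps. Write $s=s(0)$ and $\zeta=\frac{1-|\lambda|}{16}|\lambda|^{2nr}<\frac12$.

(i) \emph{The first two parts separate $x$ from $y$.} By Lemma \ref{Lball}(ii), except with probability $\ee^{-cr}$, the new state of $y$ satisfies
\[
|s_y'-s_x|\ge\zeta\max_{j\in\mathcal V_2\cup\{y\}}|s_j-s_x| .
\]
Put $M=\max\{|s_x-s_y'|,\ \max_k|s_{v_k}-s_y'|\}$. Since $|s_{v_k}-s_x|\le2M$, we get
\[
M\ge\zeta\max_{j\in\mathcal V}|s_j-s_x|\ge\zeta/2 .
\]
Apply Lemma \ref{Lball}(ii) again, now to $x$ with reference source $y$. Except with a further probability $\ee^{-cr}$, we have $|s_x'-s_y'|\ge\zeta^2/2$. By \eqref{err}, the oscillation at this point is surely at most $(1+H)^2$.

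(ii) \emph{Ideal stages amplify the separation.} Run $r^2$ ideal stages from the state just reached, and let $R_1,\dots,R_{r^2}$ be their multipliers. By Lemma \ref{Ltree}, we can choose $\eta_0>0$ with $\ee^{2\epsilon\eta_0}\E|R|^{-\epsilon}<1$. Markov's inequality gives
\[
\Prob\big(|R_1\cdots R_{r^2}|<\ee^{2\eta_0r^2}\big)\le\big(\ee^{2\epsilon\eta_0}\E|R|^{-\epsilon}\big)^{r^2}\le\ee^{-cr^2}.
\]
Outside the exceptional events so far, the ideal final state $\hat s$ satisfies $\osc(\hat s)\ge\frac12\zeta^2\ee^{2\eta_0r^2}$.

(iii) \emph{The real stages stay close to the ideal ones.} The $r^2$ stages are a composition of at most $Cr^2$ linear maps. Each map is either a listening operation or a slot with $\Delta$ arcs. Slots of the second kind are identical in the real and ideal systems. Each real or ideal map multiplies the oscillation by at most $C_1:=1+\max\{H,h\Delta\}$.

By Chernoff's bound, except with probability $Cr^2\ee^{-\nu r^3/8}$, every listening operation in these stages has at least $\nu r^3/2$ firings. Replace the real maps by the ideal ones one at a time, and use the last bound in \eqref{err}. For large $r$ this gives
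\[
\osc\big(s(K)-\hat s\big)\le Cr^2\,C_1^{Cr^2}\,H|\lambda|^{\nu r^3/2}(1+H)^2\le1 .
\]
Since $\zeta\ge\ee^{-Cr}$, we also have $\frac12\zeta^2\ee^{2\eta_0r^2}-1\ge\ee^{\eta_0r^2}$ for large $r$. This proves the claim.

\medskip
\noindent{\it From one period to divergence.} In each slot, the update matrix $W$ differs from the identity in at most one row. The diagonal entry of that row is $1-hk$ with $0\le k\le\Delta$, which is nonzero by the assumption on $h$. So $W$ is invertible, and $W\mathbf 1=\mathbf 1$. These matrices belong to a finite set that does not depend on $r$. Hence there is $c_0\in(0,1)$, independent of $r$, such that surely
\begin{equation}\label{sure}
c_0\osc(s(t))\le\osc(s(t+1))\le c_0^{-1}\osc(s(t)).
\end{equation}
Let $s(0)$ be any vector that is not a multiple of $\mathbf 1$, and put
\[
\Gamma_k=\log\osc\big(s((k+1)K)\big)-\log\osc\big(s(kK)\big).
\]
The periods are i.i.d.\ and the system is linear. So \eqref{gain} and \eqref{sure} give
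\[
\E[\Gamma_k\mid\mathcal F_{kK}]\ge(1-C\ee^{-cr})\,\eta_0r^2-C\ee^{-cr}K\log(1/c_0).
\]
Since $K\le Cr^5$, we can fix $r$ so that the right side is at least $1$. The variables $\Gamma_k$ are uniformly bounded by \eqref{sure}. The strong law for bounded martingale differences then yields
\[
\liminf_{k\to\infty}\frac1k\log\osc(s(kK))\ge1\qquad\text{a.s.}
\]
The intermediate times are covered by \eqref{sure}, and $\max_i|s_i|\ge\osc(s)/2$. Therefore $\liminf_tt^{-1}\log\max_i|s_i(t)|\ge1/K$ a.s. \hfill$\square$

\section{Conclusions}

Under A1--A3, the state-flipping model converges almost surely whenever its load is below one, even if individual updates are expansive. For independent arcs of probability at most $p<1$ and in-degrees at most $\Delta\ge2$, the largest weight bound that guarantees convergence on all such networks is $1/(1+(\Delta-1)p)$. In the worst case, therefore, the bound obtained from second moments is also the exact bound for sample paths.

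The size and the period of our divergent networks depend on the parameters, so the best constant for a prescribed $n$ or $K$ may be larger. Determining it is open, as is universal convergence at those values $1,1/2,\dots,1/\Delta$ that exceed $h_c$.

\begin{thebibliography}{99}
\small
\bibitem{alt} C. Altafini, Consensus problems on networks with antagonistic interactions, \emph{IEEE Trans. Automat. Control} 58, 2013.

\bibitem{shi} G. Shi, A. Proutiere, M. Johansson, J. S. Baras and K. H. Johansson, Emergent behaviors over signed random dynamical networks: state-flipping model, \emph{IEEE Trans. Control Netw. Syst.} 2, 2015. arXiv:1411.0074.

\bibitem{meng} Z. Meng, G. Shi, K. H. Johansson, M. Cao and Y. Hong, Behaviors of networks with antagonistic interactions and switching topologies, \emph{Automatica} 73, 2016. arXiv:1402.2766.

\bibitem{xia} W. Xia, M. Cao and K. H. Johansson, Structural balance and opinion separation in trust--mistrust social networks, \emph{IEEE Trans. Control Netw. Syst.} 3, 2016.

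\bibitem{liu} J. Liu, X. Chen, T. Ba\c{s}ar and M. A. Belabbas, Exponential convergence of the discrete-time Altafini model, arXiv:1512.07150.

\bibitem{pro} A. V. Proskurnikov and M. Cao, Modulus consensus in discrete-time signed networks and properties of special recurrent inequalities, arXiv:1703.06853.

\bibitem{survey} G. Shi, C. Altafini and J. S. Baras, Dynamics over signed networks, \emph{SIAM Review} 61, 2019. arXiv:1706.03362.

\bibitem{tn} B. Touri and A. Nedi\'c, Product of random stochastic matrices, \emph{IEEE Trans. Automat. Control} 59, 2014. arXiv:1110.1751.

\bibitem{jak} D. Jakoveti\'c, J. Xavier and J. M. F. Moura, Weight optimization for consensus algorithms with correlated switching topology, arXiv:0906.3736.

\bibitem{wu} J. Wu, Z. Meng, T. Yang, G. Shi and K. H. Johansson, Sampled-data consensus over random networks, arXiv:1503.06714.

\bibitem{ni} Y.-H. Ni and X. Li, Consensus seeking in multi-agent systems with multiplicative measurement noises, arXiv:1302.6685.

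\bibitem{lwz} T. Li, F. Wu and J.-F. Zhang, Multi-agent consensus with relative-state-dependent measurement noises, arXiv:1306.5044.

\bibitem{kp} J.-P. Kahane and J. Peyri\`ere, Sur certaines martingales de Benoit Mandelbrot, \emph{Adv. Math.} 22, 131--145, 1976.

\bibitem{big} J. D. Biggins, Martingale convergence in the branching random walk, \emph{J. Appl. Probab.} 14, 25--37, 1977.

\bibitem{lyons} R. Lyons, A simple path to Biggins' martingale convergence for branching random walk, in \emph{Classical and Modern Branching Processes}, Springer, 1997. arXiv:math/9803100.

\bibitem{durr} R. Durrett, \emph{Probability: Theory and Examples}, 4th ed., Cambridge University Press, 2010.

\bibitem{feller} W. Feller, \emph{An Introduction to Probability Theory and Its Applications}, vol. II, 2nd ed., Wiley, 1971.
\end{thebibliography}

\end{document}
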